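# Trackability Saves Almost No Colors on Almost All Regular Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many colors are needed to make a typical regular directed graph trackable. A node coloring is trackable if the number of walks consistent with a color sequence grows at most polynomially in its length. It is unifilar if no node has two out-neighbors of the same color. Trackability is the weaker requirement, and has been proposed as the cheaper route to accurate tracking. For graphs with all in-degrees and out-degrees equal to $d$, the known lower bound is $d$ colors. We show that almost all such graphs need $(1-o(1))\,d^2/(4\ln d)$ colors, where the number of nodes tends to infinity first and then $d$ does. We also show that $(1+o(1))\,d^2/(4\ln d)$ colors suffice for a unifilar coloring, so the two requirements have the same asymptotic cost. In addition, we show that a conditional entropy rate of exactly zero has this cost too, although $d$ colors already make the rate of the simple random walk tend to zero. The main tool is an expansion property of the graph of same-colored pairs which holds for all colorings simultaneously.

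## 1 Introduction

Suppose that an agent walks along the edges of a known directed graph, and that an observer sees only the color of each node it visits. We would like to choose the colors so that the observer can recover the walk. Every color is another signal which the sensors must distinguish, so we want to use as few as possible.

The simplest design is a *unifilar* coloring, in which the current node and the next color determine the next node. A more permissive design is a *trackable* coloring [1], which tolerates competing hypotheses as long as their number grows polynomially. Chilenski, Cybenko, Dekine, Kumar, and Raz [2] showed that in a strongly-connected trackable model the hypothesis set stays bounded and the conditional entropy rate vanishes (see also [3], [4]). They argue that this matters for system design because trackability constrains the coloring far less than unifilarity or observability.

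In this paper we ask how large that advantage is. Write $\chi_{\rm tr}(G)$ and $\chi_{\rm un}(G)$ for the smallest numbers of colors in a trackable and a unifilar coloring of $G$. On specially built $d$-regular graphs their ratio is almost $d$. We prove that on a random $d$-regular graph, however,

$$
\chi_{\rm tr}(G)\sim\chi_{\rm un}(G)\sim\frac{d^2}{4\ln d}.
$$

Trackability is necessary for both guarantees mentioned above. Therefore no refinement of the results of [2] can deliver either guarantee on these graphs with asymptotically fewer colors than unifilarity uses.

The closest earlier work is on lumpings of Markov chains. Geiger and Temmel [4] proved that $\chi_{\rm tr}$ is at least the spectral radius of the graph, which here is $d$. We know of no better earlier bound for random regular graphs. Geiger and Hofer-Temmel [5] obtained lossless lumpings from unifilar colorings and expressed $\chi_{\rm un}$ as a clique partition number. Jungers and Blondel [6] showed that minimizing the number of colors for observability is NP-complete.

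Our main contribution is the lower bound. Its proof uses the pair graph, which also appears in [6]. Expansion on tuples was established for random permutations in [7], and our use of random signs and traces is in the spirit of [8]. The additional difficulty here is that the coloring is chosen after the graph has been seen.

Our upper bound adapts the second moment method of Achlioptas and Naor [9] and a concentration argument of Frieze [10]. Its order of magnitude is to be expected from [11]. Related results concern random hypergraphs of fixed edge size [12] and powers of random graphs [13].

Section 2 fixes notation and lists the standard results we use. Section 3 proves the expansion property, and Section 4 derives the lower bound from it. Section 5 gives the matching unifilar colorings. Section 6 treats entropy rates, and Section 7 summarizes.

## 2 Background: Colorings and Random Graphs

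Let $G$ be a directed graph on $V=\{1,\dots,N\}$, with loops allowed but without parallel edges. It is *$d$-regular* if every in-degree and out-degree is $d$. A *$q$-coloring* is any map $\ell:V\to[q]$. Together, $G$ and $\ell$ form a single-colored weak model in the sense of [2].

A *hypothesis* for a color sequence is a walk which emits it. The coloring is:

- *trackable* if the largest number of hypotheses for a sequence of length $t$ is bounded by a polynomial in $t$;
- *unifilar* if distinct nodes with a common in-neighbor always have different colors;
- *observable* if, for some $t_0$, all hypotheses for any sequence of length at least $t_0$ end at the same node.

A *diamond* is a pair of distinct walks with the same first node, last node, and color sequence. If there is no diamond, each sequence has at most $N^2$ hypotheses. In a regular graph every edge lies on a cycle, so a diamond can be closed up and repeated, which gives exponentially many hypotheses. Thus a coloring of a regular graph is trackable exactly when it has no diamond.

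For every $d$-regular graph,

$$
d\le \chi_{\rm tr}(G)\le\chi_{\rm un}(G)\le d^2-d+1. \tag{1}
$$

The first inequality compares $Nd^{t-1}$ walks with $q^t$ color sequences. The second holds because a diamond needs two same-colored out-neighbors. The third follows by greedy coloring.

Nearly the whole gap in (1) can occur. Let $p$ be prime and $d=p+1$. Take as nodes the $p^2$ points of the affine plane of order $p$, together with $p$ extra nodes. In each of the $d$ parallel classes, add a different extra node to each line. Assign the resulting $p^2+p$ sets bijectively to the nodes as their out-neighborhoods, and color each node by the class of its set. The graph is $d$-regular and the in-neighbors of any node have distinct colors, so $\chi_{\rm tr}=d$. Any two points have a common in-neighbor, so $\chi_{\rm un}\ge(d-1)^2$.

Let $G_{N,d}$ be a uniformly random $d$-regular graph on $V$. Let $D_{N,b}$ contain each of the $N^2$ possible edges independently with probability $b/N$. Degrees and numbers of colors stay fixed as $N\to\infty$, and *with high probability* refers to this limit.

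In the *configuration model*, each node has $d$ out-stubs and $d$ in-stubs, and a uniformly random bijection matches out-stubs to in-stubs. Besides the Chernoff and Bernstein bounds, we use the following facts.

**(F1)** The configuration model has no parallel edges with probability bounded away from zero. Conditioned on this event, it is $G_{N,d}$ [14].

**(F2)** For $d\ge3$, the second singular value of the adjacency matrix of $G_{N,d}$ is at most $2\sqrt{d-1}+o(1)$ with high probability [15]. In particular, $G_{N,d}$ is then strongly connected and aperiodic.

**(F3)** (Janson's inequality [16].) Select each vertex of an undirected graph independently with probability $p$. If the graph has $f$ edges and maximum degree at most $m$, the probability that no edge has both ends selected is at most $\exp(-fp^2(1-mp))$.

**(F4)** (Talagrand's inequality [16].) Let $\mathcal F,\mathcal G$ be events in a finite product probability space. Suppose that for each $\omega\in\mathcal G$ there are weights $\alpha_i\ge0$ with $\sum\alpha_i^2\le1$ such that $\sum_{i:\omega_i\ne\omega'_i}\alpha_i\ge t$ for all $\omega'\in\mathcal F$. Then $\Pr(\mathcal F)\Pr(\mathcal G)\le e^{-t^2/4}$.

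**(F5)** If a function $U$ of a uniformly random permutation of $n$ objects changes by at most $2$ under a transposition, then $\Pr(|U-\mathbb EU|\ge t)\le2e^{-t^2/(8n)}$ [17].

## 3 Expansion of the Pair Graph

The *pair graph* of a colored graph has as its nodes the ordered pairs of distinct same-colored nodes. It has an edge $(x,y)\to(x',y')$ when $x\to x'$ and $y\to y'$. A walk in the pair graph yields a diamond if its first pair has a common in-neighbor and its last pair has a common out-neighbor.

Sparse random graphs look like trees near almost every node, so we must find long walks of this kind. We do so by showing that the pair graph has a very large strongly connected component. The failure probability has to be small enough for a union bound over all colorings.

We begin with a counting lemma for undirected graphs.

**Lemma 1.** *Let $\pi:\Gamma\to\bar\Gamma$ be a homomorphism of simple graphs which sends distinct edges at any vertex to distinct edges. Suppose that $\Gamma$ has maximum degree at most $\Delta$, where $\Delta\ge1$, and that $\bar\Gamma$ has no cycle of length at most $2g$. Call a walk in $\Gamma$ even if its image traverses every edge of $\bar\Gamma$ an even number of times. Then the number of even walks of $2k$ steps from a given vertex is at most*

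$$
(16\Delta)^k(k+1)^{s^2},\qquad s=\lceil 2k/g\rceil .
$$

*Proof.* First consider a non-backtracking even walk of $2j\le2k$ steps. Its image is also non-backtracking, and has at most $j$ edges and $j+1$ vertices. Call a step *stale* if its image edge was traversed earlier, and *fresh* otherwise.

Cut the walk into at most $s$ segments of at most $g$ steps. Two vertices of $\bar\Gamma$ are joined by at most one path of length at most $g$. The image of each segment is such a path, so the edges it shares with the image of any other segment form an interval. The stale steps of a segment therefore form at most $s$ maximal runs, giving at most $s^2$ runs in total.

We encode the walk by:

1. the set of stale steps, in at most $4^j$ ways;
2. the edges taken at fresh steps, in at most $\Delta^j$ ways;
3. for each run, the previously visited vertex of $\bar\Gamma$ at which its image ends, in at most $k+1$ ways.

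The image of a run is determined by its ends. The run itself is then determined by its starting vertex, by the assumption on $\pi$. Hence there are at most $(4\Delta)^j(k+1)^{s^2}$ such walks.

Now process an arbitrary even walk with a stack. A step which reverses the top step pops it, and any other step is pushed. The final stack is a non-backtracking even walk, say of $2j$ steps. The original walk is determined by the pattern of pushes and pops, the final stack, and the $k-j$ pushed steps which are later popped. There are at most $4^k$ patterns, and each determines $j$. For each pattern there are at most $(4\Delta)^j(k+1)^{s^2}\Delta^{k-j}$ possibilities, which gives the bound. ∎

In the next lemma, the two coordinates of a pair move along independent random graphs.

**Lemma 2.** *For each $\delta\in(0,1)$ there are $C,c>0$ such that the following holds whenever $Ca\le q\le a^2/C$ and $N$ is large enough in terms of $\delta,a,q$. Put $m=4N/q$, and let $W\subseteq V\times V$ have at most $m$ pairs in each row and each column. Let $A,A'$ be the adjacency matrices of independent copies of $D_{N,a}$, and define the $W\times W$ matrix*

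$$
B_{(x,y),(x',y')}=A_{xx'}A'_{yy'} .
$$

*Then, with probability at least $1-2e^{-caN}$, the matrix $B$ has a one in $S\times T$ for all $S,T\subseteq W$ with $|S|,|T|\ge\delta Nm$.*

*Proof.* Put

$$
r=a/N,\qquad \mu=rm,\qquad\lambda=a\mu,\qquad \Lambda=a^2m^2=\lambda Nm .
$$

The assumptions give $\mu\le4/C$, $\lambda\ge4C$, and $a\ge C^2$. Let $J$ denote an all-ones matrix, and let $\|M\|_\square$ be the largest absolute value of the sum of a submatrix of $M$. We first show that

$$
\mathbb E\|B-r^2J\|_\square\le\big(O(C^{-1/3})+o(1)\big)\Lambda, \tag{2}
$$

uniformly in $W$ and with an absolute implied constant.

*Step 1: reduction to random signs.* Write $B-r^2J=B_1+B_2$, where the entries of $B_1$ and $B_2$ are $(A_{xx'}-r)A'_{yy'}$ and $r(A'_{yy'}-r)$.

A submatrix sum of $B_2$ has the form $r\sum_{y,y'}(A'_{yy'}-r)\xi_y\zeta_{y'}$ with $0\le\xi_y,\zeta_{y'}\le m$. Thus $\|B_2\|_\square\le rm^2\|A'-rJ\|_\square$. Bernstein's inequality and a union bound over $4^N$ submatrices give $\mathbb E\|A'-rJ\|_\square=O(N\sqrt a)$. Therefore $\mathbb E\|B_2\|_\square=O(a^{-1/2})\Lambda$.

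Let $\sigma_{xx'}$ be independent uniform signs, and let $B^\sigma$ have entries $\sigma_{xx'}A_{xx'}A'_{yy'}$. By Jensen's inequality, replacing $A-rJ$ by the difference between $A$ and an independent copy can only increase $\mathbb E\|B_1\|_\square$. The entries of that difference are independent and symmetric, so $\mathbb E\|B_1\|_\square\le2\,\mathbb E\|B^\sigma\|_\square$.

*Step 2: trimming.* View $B$ as a bipartite graph on two copies of $W$, and $A$ as a bipartite graph on two copies of $V$. Taking first coordinates gives a homomorphism $\pi$ from the former to the latter. Set

$$
\Delta=\lambda^{4/3},\qquad k=\lceil\ln N\rceil,\qquad g=\lceil k^{2/3}\rceil .
$$

Discard an edge of $B$ if:

1. one of its ends has degree greater than $\Delta$;
2. it shares an end with another edge having the same image; or
3. its image lies on a cycle of length at most $2g$.

Condition on a particular edge of $B$ being present, and consider either of its ends. The expected number of other edges there which use the same entry of $A$ is at most $\mu$. The same holds for $A'$. The expected number which use neither entry is at most $r^2Nm=\lambda$.

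By Markov's inequality, the first two conditions have probabilities $O(\lambda^{-1/3})$ and $O(\mu)$. The third has probability at most $\sum_{i=2}^gN^{2i-2}r^{2i-1}\le ga^{2g}/N=o(1)$. The expected number of edges of $B$ is at most $\Lambda$. Hence the discarded edges contribute at most $(O(\lambda^{-1/3}+\mu)+o(1))\Lambda$ to $\mathbb E\|B^\sigma\|_\square$.

*Step 3: the remaining edges.* Fix $A$ and $A'$. Let $\Gamma$ be the remaining graph, and let $\Sigma$ be its symmetric adjacency matrix with the signs $\sigma$. Lemma 1 applies, with $\bar\Gamma$ obtained from $A$ by removing all edges on cycles of length at most $2g$. Only even walks contribute to $\mathbb E_\sigma\operatorname{tr}\Sigma^{2k}$. Since $s^2=O(k^{2/3})$, the operator norm satisfies

$$
\mathbb E_\sigma\|\Sigma\|\le\Big(2N^2(16\Delta)^k(k+1)^{s^2}\Big)^{1/(2k)}=O(\sqrt\Delta).
$$

The remaining edges therefore contribute at most $|W|\cdot O(\lambda^{2/3})=O(\lambda^{-1/3})\Lambda$. This proves (2).

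*Step 4: exponentially small failure probability.* Choose $C$ so that the right side of (2) is at most $\delta^2\Lambda/8$ for large $N$. Let $\mathcal G$ be the event that:

1. $\|B-r^2J\|_\square\le\delta^2\Lambda/2$;
2. $A$ and $A'$ together contain at most $3aN$ ones; and
3. each entry of $A$ or $A'$ is a factor of at most $2rm^2=2\Lambda/(aN)$ ones of $B$.

The first condition has probability at least $3/4$. The other two hold with high probability by Chernoff bounds. For the third, each of the $2N^2$ counts is dominated by a binomial variable of mean at most $rm^2=\Theta(N)$. Thus $\Pr(\mathcal G)\ge1/2$.

Let $\mathcal F$ be the event that the conclusion fails. For $\omega\in\mathcal G$, each $S\times T$ as in the statement contains at least $r^2(\delta Nm)^2-\delta^2\Lambda/2=\delta^2\Lambda/2$ ones. To reach an outcome in $\mathcal F$, we must therefore erase at least $\delta^2aN/4$ ones of $A$ and $A'$. Apply (F4) with weight $(3aN)^{-1/2}$ on each one of $\omega$. It gives $\Pr(\mathcal F)\le2\exp(-\delta^4aN/192)$. ∎

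**Corollary 3.** *Let $\delta\le1/10$, let the other parameters be as in Lemma 2, and fix a $q$-coloring. With probability at least $1-2e^{-caN}$, the pair graph of $A\cup A'$ has a strongly connected subgraph on a set $W^*$ of at least $(1-9\delta)N^2/q$ pairs. Moreover, each node of $V$ is paired in $W^*$ with at most $4N/q$ other nodes.*

*Proof.* Put $z=N/q$. Split every color class of size at least $\lceil2z\rceil$ into blocks of sizes between $\lceil2z\rceil$ and $2\lceil2z\rceil-1$. Treat each smaller class as a single block. For a class of size $n$, the squares of the block sizes sum to at least $2zn-z^2$ in either case.

Let $W$ consist of the ordered pairs of distinct nodes in a common block. Summing over the $q$ classes gives $|W|\ge N^2/q-N$. Each node has at most $4z$ partners, so Lemma 2 applies. Suppose that its conclusion holds.

View $B$ as a directed graph on $W$. List $W$ so that each strongly connected component is an interval and all edges between components point forward. With $h=\lceil\delta Nm\rceil$, some edge leads from the last $h$ pairs to the first $h$. Its ends lie in one component, which then contains everything between them. This component has at least $|W|-2h\ge(1-9\delta)N^2/q$ pairs. ∎

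## 4 Minimum Number of Colors for Trackability

Once $W^*$ exists, avoiding diamonds requires that no pair in $W^*$ has a common in-neighbor, or that no pair in $W^*$ has a common out-neighbor. Either event is about as unlikely as unifilarity.

**Theorem 4.** *For each $\varepsilon\in(0,1)$ there is $C'$ such that, if $C'b\le q\le b^2/C'$ and $N$ is large, then every fixed $q$-coloring satisfies*

$$
\Pr(D_{N,b}\text{ has no diamond})\le\exp\Big(-(1-\varepsilon)\frac{b^2N}{2q}\Big).
$$

*Proof.* Put $\delta=\varepsilon/20$ and $a=\delta b$. Take $C'$ large enough that Corollary 3 applies, $4b/q\le\delta$, and $ca\ge b^2/q$.

We can couple $D_{N,b}$ to contain three independent graphs: two copies $A,A'$ of $D_{N,a}$, and a graph $A''$ with edge probability $p=(1-2\delta)b/N$. Reveal $A$ and $A'$, and suppose that they provide a set $W^*$ as in Corollary 3.

Forgetting the order of its pairs turns $W^*$ into an undirected graph $F$ on $V$. This graph has at least $(1-9\delta)N^2/(2q)$ edges and maximum degree at most $4N/q$. The $N$ out-neighborhoods in $A''$ are independent. By (F3), the probability that none of them contains an edge of $F$ is at most

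$$
\exp\Big(-(1-9\delta)(1-2\delta)^2(1-\delta)\frac{b^2N}{2q}\Big)\le\exp\Big(-(1-14\delta)\frac{b^2N}{2q}\Big).
$$

The same bound holds for the in-neighborhoods.

Outside these events, some $(x,y)\in W^*$ has a common in-neighbor $u$, and some $(x',y')\in W^*$ has a common out-neighbor $w$. A walk in $W^*$ from $(x,y)$ to $(x',y')$ completes a diamond from $u$ to $w$. The total failure probability is at most $4\exp(-(1-14\delta)b^2N/(2q))$, which suffices for large $N$. ∎

The exponent is sharp. With equal color classes, the probability that the coloring is unifilar is already $\big(e^{-b/q}(1+b/q)\big)^{qN}e^{o(N)}\ge\exp(-b^2N/(2q)-o(N))$.

To pass to regular graphs, we need a comparison whose cost per node does not grow with $d$.

**Lemma 5.** *Fix $d$ and $\eta\in(0,1)$. If a property $\mathcal P$ is preserved under deleting edges, then*

$$
\Pr(G_{N,d}\in\mathcal P)\le O(1)\,(3/\eta)^N\Pr(D_{N,(1-\eta)d}\in\mathcal P),
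$$

*where the implied constant depends only on $d$ and $\eta$.*

*Proof.* Delete each edge of the configuration model independently with probability $\eta$. With high probability at least $\eta dN/2$ edges are deleted, and this event is independent of the matching. By (F1), it is therefore enough to compare the probabilities of each graph $G'$ which has no parallel edges, has degrees at most $d$, and has $(d-s)N$ edges with $s\ge\eta d/2$.

Let $d_v^+$ and $d_v^-$ be the degrees in $G'$. Counting assignments of stubs to its edges shows that the deletion process produces $G'$ with probability

$$
(1-\eta)^{(d-s)N}\eta^{sN}\,\frac{(sN)!}{(dN)!}\prod_{v}\frac{(d!)^2}{(d-d_v^+)!\,(d-d_v^-)!}. \tag{3}
$$

Extend the factorial to real arguments by the gamma function, and put $\theta=(d/e)^d/(s/e)^s$. By log-convexity, the product in (3) is at most $(d!/s!)^{2N}$. Stirling's bounds give

$$
(d!/s!)^2\le\frac{e^2d}{2\pi s}\,\theta^2\le\frac3\eta\,\theta^2 .
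$$

Since $n!/(n/e)^n$ is increasing, we also have $(sN)!/(dN)!\le N^{-(d-s)N}\theta^{-N}$.

On the other hand, $D_{N,(1-\eta)d}$ equals $G'$ with probability at least

$$
\Omega(1)\,\big((1-\eta)d/N\big)^{(d-s)N}e^{-(1-\eta)dN}.
$$

The ratio of (3) to this quantity is at most

$$
O(1)\Big[\frac3\eta\Big(\frac{e\eta d}{s}\Big)^se^{-\eta d}\Big]^N\le O(1)\,(3/\eta)^N,
$$

because $(e\eta d/s)^s$ is largest at $s=\eta d$. ∎

We can now prove the main result.

**Theorem 6.** *For each $\varepsilon\in(0,1)$ and each sufficiently large fixed $d$, with high probability*

$$
\chi_{\rm tr}(G_{N,d})>(1-\varepsilon)\frac{d^2}{4\ln d}.
$$

*Proof.* Put $q=\lfloor(1-\varepsilon)d^2/(4\ln d)\rfloor$, $\eta=\varepsilon/8$, and $b=(1-\eta)d$. For large $d$, Theorem 4 applies with $\eta$ in place of $\varepsilon$. Its exponent per node is

$$
(1-\eta)^3\frac{d^2}{2q}\ge\frac{1-3\varepsilon/8}{1-\varepsilon}\cdot2\ln d\ge(2+\varepsilon)\ln d .
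$$

There are at most $d^{2N}$ colorings with $q$ colors. Thus $D_{N,b}$ has a diamond-free $q$-coloring with probability at most $d^{-\varepsilon N}$.

Having such a coloring is preserved under deleting edges. By Lemma 5, $G_{N,d}$ has one with probability $O(1)(24\varepsilon^{-1}d^{-\varepsilon})^N$, which tends to zero when $d$ is large. ∎

The same tools give a larger lower bound for observability.

**Corollary 7.** *There is $c_0>0$ such that, for each sufficiently large fixed $d$, with high probability every observable coloring of $G_{N,d}$ uses at least $c_0d^2$ colors.*

*Proof.* A cycle in the pair graph rules out observability, and observability is preserved under deleting edges. Apply Corollary 3 with $\delta=1/10$, $a=d/4$, and $q=\lfloor a^2/C\rfloor$, coupling $A\cup A'$ inside $D_{N,d/2}$. By a union bound and Lemma 5 with $\eta=1/2$, an observable $q$-coloring exists with probability $O(1)(6qe^{-cd/4})^N$. This tends to zero when $d$ is large. ∎

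## 5 Unifilar Colorings of the Same Size

We next show that Theorem 6 is sharp, even among unifilar colorings. Throughout this section, fix $\varepsilon\in(0,1)$, let $d$ be large, and put

$$
q=\Big\lceil\Big(1+\frac\varepsilon2\Big)\frac{d^2}{4\ln d}\Big\rceil,\qquad Q=\prod_{k=0}^{d-1}\Big(1-\frac kq\Big).
$$

Let $\rho$ be a probability distribution on $[q]^2$ with uniform marginals. It will describe the overlap of two colorings. Put $I(\rho)=\sum_{i,j}\rho_{ij}\ln(q^2\rho_{ij})$. Let $R_k(\rho)$ be the probability that $k$ independent samples from $\rho$ have distinct first coordinates and distinct second coordinates.

**Lemma 8.** *For all such $\rho$, we have $\ln(R_d(\rho)/Q^2)\le I(\rho)+6d^4/q^3$.*

*Proof.* Put $v=\sum_{i,j}\rho_{ij}^2-q^{-2}\ge0$. For $k<d$, let $\mathbb E_k$ denote expectation over samples $(i_1,j_1),\dots,(i_k,j_k)$ conditioned on the event defining $R_k$. Inclusion–exclusion gives

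$$
\frac{R_{k+1}}{R_k}=1-\frac{2k}q+\sum_{s,t\le k}\mathbb E_k\,\rho_{i_sj_t}.
$$

Without conditioning, $\rho_{i_sj_t}$ has mean $v+q^{-2}$ if $s=t$, and mean $q^{-2}$ otherwise. Given the other samples, the conditioning restricts samples $s$ and $t$ to an event of probability at least $1-4d/q$. It therefore increases each mean by a factor of at most $1+5d/q$. Consequently,

$$
\frac{R_{k+1}}{R_k}\le\Big(1-\frac kq\Big)^2+\Big(1+\frac{5d}q\Big)kv+\frac{5d^3}{q^3}.
$$

Divide by $(1-k/q)^2$, take logarithms, and sum over $k<d$ to obtain

$$
\ln\frac{R_d}{Q^2}\le\big(1+O(d/q)\big)\frac{d^2}2\,v+\frac{6d^4}{q^3}. \tag{4}
$$

Now let $\phi(x)=x\ln x-x+1$. The function

$$
\frac{\phi(x)}{(x-1)^2}=\int_0^1\frac{1-u}{1+u(x-1)}\,du
$$

is decreasing in $x$, and $q^2\rho_{ij}\le q$. Hence

$$
I(\rho)=q^{-2}\sum_{i,j}\phi(q^2\rho_{ij})\ge\frac{\phi(q)}{(q-1)^2}\,q^2v\ge q(\ln q-1)\,v .
$$

As $d\to\infty$ we have $q(\ln q-1)\sim(1+\varepsilon/2)d^2/2$. So $I(\rho)$ is at least the first term on the right of (4). ∎

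**Theorem 9.** *For each $\varepsilon\in(0,1)$ and each sufficiently large fixed $d$, with high probability*

$$
\chi_{\rm un}(G_{N,d})\le(1+\varepsilon)\frac{d^2}{4\ln d}.
$$

*Proof.* We work first in the configuration model. Let $U$ be the least number of nodes which must be left uncolored so that the rest can be $q$-colored with no two distinct same-colored nodes sharing an in-neighbor. We claim that

$$
\Pr(U=0)\ge N^{-O(1)}\exp(-6d^4N/q^3), \tag{5}
$$

where exponents written $O(1)$ may depend on $d$ and $q$. We use a basic fact about types [18]: if a distribution on a fixed finite set is a possible empirical distribution of $n$ samples, then $n$ independent samples from it realize it with probability at least $n^{-O(1)}$.

Suppose first that $q!$ divides $N$. Let $Z$ count the colorings with equal classes in which the $d$ edges leaving each node end in $d$ different colors.

For a fixed coloring with equal classes, list the colors reached by the $dN$ out-stubs. This list is distributed as independent uniform colors conditioned on equal counts. Before conditioning, all $N$ of its $d$-tuples have distinct entries with probability $Q^N$. Given that they do, all possible such tuples occur equally often with probability $N^{-O(1)}$, and then the counts are equal. Thus $\mathbb EZ\ge N^{-O(1)}(qQ)^N$.

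At most $q^{2N}e^{-NI(\rho)}$ pairs of colorings have joint empirical distribution $\rho$. For such a pair, the list of color pairs reached by the out-stubs consists of $dN$ samples from $\rho$, conditioned on having empirical distribution $\rho$. Both colorings are therefore counted by $Z$ with probability at most $N^{O(1)}R_d(\rho)^N$. There are $N^{O(1)}$ choices of $\rho$, so Lemma 8 gives

$$
\mathbb EZ^2\le N^{O(1)}(qQ)^{2N}\exp(6d^4N/q^3).
$$

Now (5) follows from $\Pr(Z>0)\ge(\mathbb EZ)^2/\mathbb EZ^2$.

For general $N$, set aside the last $N\bmod q!$ nodes. With probability $N^{-O(1)}$ all their edges are loops, and the other nodes then form a uniform configuration. This proves (5) for all large $N$.

Exchanging the heads of two edges changes $U$ by at most $2$, because we can leave both heads uncolored. By (F5),

$$
\Pr\big(|U-\mathbb EU|\ge d^{-1/4}N\big)\le2\exp(-d^{-3/2}N/8).
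$$

For large $d$ we have $6d^4/q^3=O(d^{-2}\ln^3d)<d^{-3/2}/8$. Comparison with (5) shows that $\mathbb EU<d^{-1/4}N$. Hence $U\le2d^{-1/4}N$ with high probability, and by (F1) the same holds in $G_{N,d}$.

It remains to color the leftover nodes. Let $M$ be the adjacency matrix, and let $S$ be any nonempty set of leftover nodes. By (F2),

$$
\mathbf 1_S^{\mathsf T}M^{\mathsf T}M\mathbf 1_S\le\frac{d^2|S|^2}N+4d|S|\le(2d^{7/4}+4d)|S| .
$$

So some node of $S$ shares an in-neighbor with at most $2d^{7/4}+4d$ other nodes of $S$. Remove such nodes one at a time, and color them greedily in reverse order. This uses $O(d^{7/4})$ new colors, which is less than $\varepsilon d^2/(16\ln d)$ for large $d$. ∎

Theorems 6 and 9, together with (1), give the asymptotic formula stated in the introduction. By Corollary 7, both trackability and unifilarity are cheaper than observability by a factor of order at least $\ln d$.

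## 6 Entropy Rates with Few Colors

Assign a positive transition probability to every edge. Let $X$ be the resulting stationary Markov chain and $Y$ its color sequence. The conditional entropy rate is

$$
H(X|Y)=\lim_{T\to\infty}\frac1T\,H(X_1,\dots,X_T\mid Y_1,\dots,Y_T).
$$

For a strongly connected aperiodic graph, $H(X|Y)=0$ if and only if the coloring is trackable ([3, Theorem 1] and [2, Theorem 7]). The next theorem shows that a zero rate and a nearly zero rate have very different costs.

**Theorem 10.** *Fix $\varepsilon\in(0,1)$, a sufficiently large $d$, and any $\gamma>0$. With high probability, $G_{N,d}$ has the following properties.*

1. *Every coloring with at most $(1-\varepsilon)d^2/(4\ln d)$ colors has $H(X|Y)>0$, for every assignment of positive transition probabilities.*
2. *For the simple random walk, some $d$-coloring has $H(X|Y)\le\gamma$.*

*Proof.* The first part follows from Theorem 6, (F2), and the criterion above.

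The second part is the classical random tree-code argument (see [19]). Fix $h$. The chain rule and stationarity give

$$
H(X|Y)\le\frac1h\,H(X_2,\dots,X_{h+1}\mid X_1,Y_2,\dots,Y_{h+1})\le\frac1h\,\mathbb E\log_2L,
$$

where $L\le d^h$ counts the $h$-step walks from $X_1$ which emit the observed colors.

Let $f$ be the fraction of nodes whose out-neighborhood of depth $h$ is not a tree. Exposing one such neighborhood in the configuration model gives $\mathbb Ef=O(1/N)$. Hence $f=o(1)$ with high probability.

Color the nodes independently and uniformly with $d$ colors. In a tree neighborhood, $(d-1)d^{j-1}$ walks differ from the true walk in exactly their last $j$ nodes. Each of them emits the observed colors with probability $d^{-j}$. The mean of $L$ in such a neighborhood is therefore at most $h+1$.

Since $X_1$ is uniform, Jensen's inequality shows that some coloring has

$$
H(X|Y)\le\frac{\log_2(h+1)}h+f\log_2d .
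$$

Taking $h$ large completes the proof. ∎

The number $d$ in the second part is optimal, because with $q<d$ colors the simple random walk has $H(X|Y)\ge\log_2(d/q)$. Thus the spectral bound of [4] is the correct threshold for a vanishingly small loss of information. It falls short of the threshold for zero loss by a factor asymptotic to $d/(4\ln d)$.

## 7 Summary

We have shown that almost every $d$-regular graph needs about $d^2/(4\ln d)$ colors to be trackable, and that asymptotically the same number makes it unifilar. The reason is that the pair graph has a very large strongly connected component under every coloring in this range. Keeping hypotheses from splitting into that component, or from merging out of it, costs about as much as forbidding same-colored out-neighbors altogether.

The results are asymptotic in $d$. They do not settle small degrees or exclude a saving of lower order. Large savings are possible on special graphs, as the example in Section 2 shows, and for designers who accept a small positive entropy rate. On a typical regular graph of large degree, however, a bounded hypothesis set and a zero entropy rate cost essentially as many colors as step-by-step decoding from a known starting node.
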